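# MINIMAX RATES IN IDENTIFIABLE MIXTURE MODELS OF SYMMETRIC DENSITIES WITH KNOWN SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $p$ unknown symmetric densities with unrelated shapes, supported by known bounded intervals and identifiable among square integrable symmetric components. The proportions can be estimated at the rate $n^{-1/2}$ if $p\le 3$. For every $p\ge4$ this fails for some supports. With Hölder components of order $s$, the minimax risk is either of order $n^{-1/2}$ or at least of order $n^{-1/2+1/(2(p-2)(s+1))}$, and for $p=4$ explicit intervals attain this bound. With the same intervals and concave components, the minimax rate is $n^{-(3+\Delta)/(8+2\Delta)}$, where $\Delta=1.0933\ldots$ is the dimension of the boundary of the Rauzy fractal. Other identifiable choices of four intervals give arbitrarily slow rates along subsequences.

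**Résumé.** Nous étudions les mélanges de $p$ densités symétriques inconnues, portées par des intervalles bornés connus et identifiables parmi les composantes symétriques de carré intégrable. Les proportions s'estiment à la vitesse $n^{-1/2}$ si $p\le3$, mais pas toujours si $p\ge4$. Pour des composantes höldériennes, toute perte de vitesse est au moins polynomiale, avec un exposant optimal pour $p=4$. La vitesse exacte d'un modèle à quatre composantes concaves s'exprime par la dimension du bord du fractal de Rauzy.

Mathematics Subject Classification. 62G05, 62C20, 37E05.

Keywords and phrases. Mixture models, symmetric densities, minimax lower bound, systems of isometries.

## 1. Introduction

Let $I_1,\ldots,I_p$, $p\ge2$, be known bounded open intervals with midpoints $\theta_j$ and union $D$. We observe an i.i.d. sample $X_1,\ldots,X_n$ with density $g=\sum_{j=1}^p\lambda_jf_j$. The proportions $\lambda_j>0$ are unknown, and $f_j$ is an unknown density, symmetric about $\theta_j$ and vanishing outside $I_j$. For a family $\mathcal F$ of symmetric densities on $]0,1[$, let $\mathcal G(\mathcal F)$ be the model in which each $f_j$ is some member of $\mathcal F$ rescaled to $I_j$. The $p$ members are unrelated. The minimax risk is

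$$R_n(\mathcal F)=\inf_{\widehat\lambda_n}\ \sup_{\mathcal G(\mathcal F)}\ \mathbb E|\widehat\lambda_n-\lambda|,$$

where $|\cdot|$ is the maximum norm. We consider the family $\mathcal F_c$ of concave symmetric densities and the families $\mathcal F_s$, $s\ge0$, of symmetric densities with $\|f\|_{(s)}\le L$, for a fixed $L>1$. Here $\|f\|_{(0)}=\|f\|_\infty$. For $\ell<s\le \ell+1$ with $\ell$ an integer, $\|f\|_{(s)}$ is the largest of $\|f\|_\infty,\ldots,\|f^{(\ell)}\|_\infty$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$, all taken on the open interval.

Pons [17] estimates a mixing proportion from the regions where only one component is present. Proposition 2.4 of [17] states the rate $n^{-1/2}$ when one of two densities is known, and Section 3 there carries the construction over to two unknown concave symmetric densities with known supports. We determine how far this rate extends with the number of components. Related work on symmetric components [5,6,12] assumes that they are translates of a single density, and for two components the rate is then $n^{-1/2}$ under regularity conditions [6]. The separation of two unrelated log-concave components is studied in [4]. Slower rates are known when parametric components merge [11], and when the unknown density of an admixture vanishes only on a null set [16]. Neither of these causes is present below.

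Identifiability implies the rate $n^{-1/2}$ for $p\le3$. For any $p$, an identifiable model which does not have this rate satisfies

$$R_n(\mathcal F_s)\ge c\,n^{-\frac12+\frac1{2(p-2)(s+1)}}$$

(Theorem 2.3 and Corollary 2.5). Such models exist for every $p\ge4$. For the four supports $]0,\alpha^j[$, $1\le j\le4$, with $\alpha+\alpha^2+\alpha^3=1$, Theorems 3.5 and 3.6 give the exact orders

$$R_n(\mathcal F_s)\asymp n^{-\frac{2s+1}{4s+4}},\qquad R_n(\mathcal F_c)\asymp n^{-\frac{3+\Delta}{8+2\Delta}}=n^{-0.4018\ldots}.$$

Thus an identifiable model with four bounded components has no minimax rate strictly between $n^{-1/2}$ and $n^{-1/4}$, and both rates occur. No rate is valid for all identifiable models with four components, even concave ones (Theorem 3.7). To our knowledge, no lower bound slower than $n^{-1/2}$ was known for these identifiable models. For $p\ge5$ we determine the smallest possible loss in the exponent only within a factor two.

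The proofs treat the reflections of the supports as a system of isometries in the sense of Gaboriau, Levitt and Paulin [10]. The examples come from the systems of thin type discovered by Levitt [15]. Composing the three short reflections with the long one gives the special systems of [3,8]. Our lengths are those of Arnoux and Yoccoz [2], and the folding of Section 3 is a version for functions of the Arnoux–Rauzy induction [1,3]. These dynamical objects are known. The contribution of this paper is their connection with mixtures and the resulting risk bounds.

## 2. Mixture models with known supports

Let $r_j(x)=2\theta_j-x$. Let $\mathcal H$ be the space of $h=(h_1,\ldots,h_p)$ such that $h_j\in L_2(\mathbb R)$ vanishes outside $I_j$ and $h_j\circ r_j=h_j$. Let $\mathcal H^\infty$ be the subspace where each $h_j$ is smooth with compact support in $I_j$. A norm of $h$ is the maximum of the norms of its components. Denote

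$$Ah=\sum_{j=1}^ph_j,\qquad \mu(h)=\Big(\int h_1,\ldots,\int h_p\Big).$$

A mixture corresponds to $u=(\lambda_jf_j)_j$, with $Au=g$ and $\mu(u)=\lambda$. The Lebesgue measure of a set $S$ is $|S|$. The positive constants $c$ and $C$ depend only on the supports and on $\mathcal F$, and they may change from line to line.

Let $\Gamma$ be the countable group of isometries generated by the $r_j$. A point of $D$ is *generic* if it is fixed by no element of $\Gamma$ other than the identity, and if no element of $\Gamma$ maps it to an endpoint of some $I_j$. All but countably many points are generic. Join every generic $x\in I_j$ to $r_j(x)$ by an edge labelled $j$. The connected components of this graph are the *orbits*, and $d$ is the graph distance. The degrees are at most $p$. The graph is bipartite, since a closed path of odd length would give a reflection fixing a generic point. An element $h$ of $\mathcal H$ assigns a number to each edge, and $Ah(x)$ is the sum of these numbers over the edges at $x$. We use the conditions

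**A1:** The model is identifiable: $A$ is one-to-one on $\mathcal H$.

**A2:** The set $\Omega$ of points with an infinite orbit has positive measure.

**Remark 1.** A1 is equivalent to the uniqueness of $(\lambda_j,f_j)_j$ given $g$, among square integrable symmetric components on the $I_j$. Indeed, if $Ah=0$ and $h\ne0$, then $(1_{I_j}+h_j^+)_j$ and $(1_{I_j}+h_j^-)_j$ give, after normalization, two decompositions of one density. In particular, A1 implies the identifiability of $\mathcal G(\mathcal F_s)$ and $\mathcal G(\mathcal F_c)$.

**Remark 2.** Suppose that a Borel set $S$ is partitioned in a Borel way into finite subsets of orbits. Let $S_0$ be the set of smallest points of the classes and $T(y)$ the class of $y$. Then

$$\int_S\varphi(x)\,dx=\int_{S_0}\sum_{x\in T(y)}\varphi(x)\,dy .$$

To see this, split $S_0$ according to the finite subset of $\Gamma$ which carries $y$ onto $T(y)$, and use the invariance of Lebesgue measure. Counting inequalities valid in every class therefore pass to measures.

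### 2.1. Lower bounds for the proportions

For $q\in\mathcal H^\infty$, let $\|q\|_{\mathcal F_s}=\|q\|_{(s)}$ and $\|q\|_{\mathcal F_c}=\|q''\|_1$. The first lemma is Le Cam's two-point bound.

**Lemma 2.1.** *Let $\mathcal F$ be $\mathcal F_s$ or $\mathcal F_c$. If $q\in\mathcal H^\infty$ satisfies $\int Aq=0$, $\|Aq\|_\infty\le n^{-1/2}$ and $\|q\|_{\mathcal F}\le1$, then $R_n(\mathcal F)\ge c|\mu(q)|$. The constant depends only on $\mathcal F$, $p$, and positive lower and upper bounds for the $|I_j|$. If $\mathcal F=\mathcal F_s$ with $s\ge2$, the same bound holds for $R_n(\mathcal F_s\cap\mathcal F_c)$.*

*Proof.* Let $b_j$ be the continuous function vanishing outside $I_j$ such that, on $I_j$, $b_j''=-1$ in the case of $\mathcal F_s$ and $b_j''=-|q_j''|$ in the case of $\mathcal F_c$. It is symmetric, nonnegative and bounded by a constant. For $0<\varepsilon\le1/4$, put

$$u_j^\pm=Z^{-1}\{1_{I_j}+\varepsilon(b_j\pm q_j)\},\qquad Z=\sum_j\int(1_{I_j}+\varepsilon b_j),$$

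so that $|D|\le Z\le C$ and $g^\pm=Au^\pm$ have integral one.

For $\mathcal F_c$, the functions $b_j\pm q_j$ are concave and nonnegative on $I_j$. For $\mathcal F_s$ they have bounded Hölder norm on $I_j$, and they are concave there if $s\ge2$. The uniform density has norm $1<L$. Hence, for a small fixed $\varepsilon$, both mixtures belong to the model and $u_j^\pm\ge1/(2Z)$ on $I_j$. Their proportions differ by $2\varepsilon\mu(q)/Z$, and

$$\int_D\frac{(g^+-g^-)^2}{g^-}\le\frac{8\varepsilon^2|D|}{Zn}\le\frac1{2n}.$$

The Kullback–Leibler divergence between the laws of the two samples is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator therefore add up to at least $\varepsilon|\mu(q)|/Z$. ∎

Alternating signs along a path change the mixture density only at the two ends, whereas they change the proportions at every step. The next lemma places many such paths together.

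**Lemma 2.2.** *Under A2, $p\ge3$. There is an integer $V_0$ such that, for every integer $V\ge V_0$, some $h\in\mathcal H$ satisfies*

$$\int Ah=0,\qquad\|Ah\|_\infty\le1,\qquad\|h\|_\infty\le pV,\qquad|\mu(h)|\ge cV^{1/(p-2)},\tag{2.1}$$

*and each $h_j$ vanishes within distance $c/V$ of the endpoints of $I_j$.*

*Proof.* *Step 1: counting.* To a path $x_0,\ldots,x_k$ with labels $j_1,\ldots,j_k$, attach the vector $z=\sum_{i=1}^k(-1)^{i-1}e_{j_i}\in\mathbb Z^p$, where $(e_j)$ is the canonical basis. As $x_{i-1}+x_i=2\theta_{j_i}$,

$$\sum_jz_j=1_{\{k\text{ odd}\}},\qquad 2\sum_jz_j\theta_j=x_0-(-1)^kx_k .$$

So $x_0$ and $z$ determine $x_k$, and $|\sum_jz_j\theta_j|\le\sup_D|x|$.

Under A2 the midpoints are not all equal, say $\theta_1\neq\theta_2$. Given $z_3,\ldots,z_p$, the two constraints leave a bounded number of choices for $(z_1,z_2)$. Hence there is $C_0$ such that, for all $t\ge1$, at most $C_0t^{p-2}$ points are reached from a given point by paths with $|z|\le t$. For $p=2$ all orbits would be finite, so $p\ge3$. Take $V_0\ge4C_0$ and define $t$ by $4C_0t^{p-2}=V$.

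*Step 2: tiles.* We choose a maximal Borel set $Y\subset\Omega$ whose points are at mutual graph distances greater than $2V$, by the greedy construction of [14]. The generic points are covered by countably many intervals, each disjoint from its images under the non-identity products of at most $2V$ of the $r_j$. Run through these intervals. At each stage add the points of $\Omega$ in the current interval which are at distance greater than $2V$ from all points already chosen.

Assign every point of $\Omega$ to its nearest point of $Y$ for $d$, taking the smallest in case of a tie. If $x$ is assigned to $y$, so is every point of a geodesic from $x$ to $y$. The resulting cells are therefore connected. The cell of $y$ contains the ball of radius $V$ about $y$ and lies in the ball of radius $2V$. It thus has bounded size and more than $V$ points.

Take a rooted spanning tree of each cell. Remove a minimal subtree of descendants with at least $V$ vertices, and repeat until fewer than $V$ vertices remain. We call the removed sets *tiles*. They are connected, they have between $V$ and $1+p(V-1)\le pV$ points, and they cover at least half of the cell. These choices, and the pairings below, are made as functions of the labelled graph of the cell with its vertices listed in increasing order. There are finitely many such graphs, so all the sets involved are Borel.

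Let $\delta=|\Omega|/(16p^2V)$ and discard the tiles which come within distance $\delta$, on the real line, of an endpoint. By Remark 2 they have measure at most $pV\cdot4p\delta=|\Omega|/4$. The remaining tiles have measure at least $|\Omega|/4$.

*Step 3: pairs.* In each remaining tile we form disjoint pairs. As long as more than $V/2$ points are unpaired, more than $V/4=C_0t^{p-2}$ of them lie on the same side of the bipartition. By Step 1, two of these are joined inside the tile by a simple path of even length with $|z|>t$. Pair them and keep this path. In the end at least half of the tile is paired.

For each kept path choose a coordinate with $|z_j|>t$. Reversing a path of even length changes $z$ into $-z$, so we may orient the path to have $z_j>t$. The initial points have measure at least $|\Omega|/16$. For some $j_0$, the set $U$ of initial points whose chosen coordinate is $j_0$ has measure at least $|\Omega|/(16p)$. We retain only these paths. Let $U'$ be the set of their final points, and $z(x)$ the vector of the path starting at $x\in U$.

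*Step 4: the function.* Give the $i$-th edge of every retained path the weight $(-1)^{i-1}$. Let $h_j(x)$ be the total weight of the edge labelled $j$ at $x$. Then $h\in\mathcal H$, and $h$ vanishes within distance $\delta$ of the endpoints. A tile contains at most $pV$ paths, so $\|h\|_\infty\le pV$.

The weights cancel at the inner vertices of each path. Hence $Ah=1_U-1_{U'}$, with $|U|=|U'|$. Split $U$ according to the sequence of labels. On each piece, the map from $x$ to the $i$-th vertex of its path is an isometry. Therefore $\mu(h)=2\int_Uz(x)\,dx$, and its coordinate $j_0$ is at least $2t|U|\ge cV^{1/(p-2)}$. ∎

Let $h^*$ be the convolution of this $h$ with a fixed smooth even probability kernel, rescaled to $[-\delta/2,\delta/2]$. Convolution commutes with $A$ and preserves symmetry and $\mu$. So $h^*\in\mathcal H^\infty$ still satisfies (2.1). Differentiating the kernel gives

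$$\|h^*\|_{\mathcal F_s}\le CV^{s+1},\qquad\|h^*\|_{\mathcal F_c}\le CV^2\|h\|_1.\tag{2.2}$$

**Theorem 2.3.** *Under A2, for every $s\ge0$ and $n\ge1$,*

$$R_n(\mathcal F_s)\ge c\,n^{-\frac12+\frac1{2(p-2)(s+1)}}.\tag{2.3}$$

*For $s\ge2$ the same bound holds over $\mathcal F_s\cap\mathcal F_c$, so that $R_n(\mathcal F_c)\ge c\,n^{-\frac12+\frac1{6(p-2)}}$. If $p\le3$, conditions A1 and A2 cannot hold together.*

*Proof.* Take $V=\lceil V_0n^{1/(2s+2)}\rceil$. By (2.1) and (2.2), Lemma 2.1 applies to $q=cn^{-1/2}h^*$ and gives the bounds.

Under A2 the case $p=2$ is excluded by Lemma 2.2. For $p=3$, the functions $h/V$ of that lemma are bounded in $\mathcal H$, with $\|A(h/V)\|_\infty\le1/V$ and $|\mu(h/V)|\ge c$. A weak limit point as $V\to\infty$ is a nonzero element of the kernel of $A$. ∎

**Remark 3.** At a given $n$, the bound (2.3) does not require the supports to satisfy A2 exactly. The derivative of $h^*$ is bounded by $CV^2$. Move the endpoints by at most $cV^{-2}$, with $c$ small, and translate each $h_j^*$ to the new midpoint. The functions remain compactly supported in their intervals and $\|Ah^*\|_\infty\le2$. So (2.3) holds for all supports within distance $cn^{-1/(s+1)}$ of supports satisfying A2.

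### 2.2. Estimation with finite orbits

When the orbits are finite, the principle of [17] can be iterated. A component is read where it is alone, then reflected and subtracted.

**Proposition 2.4.** *If A1 holds and A2 does not, there are bounded functions $\psi_j$ such that $\mathbb E\psi_j(X_1)=\lambda_j$ for every mixture. The estimators $n^{-1}\sum_i\psi_j(X_i)$ are thus unbiased and asymptotically Gaussian, with risk at most $Cn^{-1/2}$.*

*Proof.* The finite orbits have bounded size. This is part of Imanishi's theorem (see [10]), and we recall the argument. Write a finite orbit as $\{\gamma x:\gamma\in S\}$ with $S\subset\Gamma$. Let $J$ be the largest open interval around $x$ such that no $\gamma J$, $\gamma\in S$, contains an endpoint. Every generic $y\in J$ has the orbit $Sy$, with the same labelled graph. By maximality, some $\gamma J$ is adjacent to an endpoint. So the cardinality of $S$ is the common orbit size of the generic points immediately on one side of an endpoint. It takes at most $4p$ values, and we let $N$ be the largest.

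Suppose that this orbit contains a cycle, possibly a double edge. The cycle has even length. Give its edges alternating signs, and do the same for all generic $y$ in a subinterval of $J$ whose images under $S$ are disjoint. This defines $h\ne0$ with $Ah=0$, contrary to A1. Hence almost every orbit is a tree with at most $N$ vertices.

For $x\in I_j$, let $T_j(x)$ be the component of $x$ after its edge labelled $j$ is deleted. In an alternating sum over $T_j(x)$ every inner edge cancels, so

$$\lambda_jf_j(x)=\sum_{y\in T_j(x)}(-1)^{d(x,y)}g(y)\quad\text{a.e. on }I_j.$$

By Remark 2, $\lambda_j=\int\psi_jg$ with $\psi_j(y)=\sum_{x\in I_j:\,y\in T_j(x)}(-1)^{d(x,y)}$, and $|\psi_j|\le N$. ∎

Lemma 2.1, applied to multiples of a fixed $q$ with $\mu(q)=e_1-e_2$, always gives $R_n(\mathcal F)\ge cn^{-1/2}$. We obtain

**Corollary 2.5.** *Assume A1 and let $\mathcal F$ be $\mathcal F_s$ or $\mathcal F_c$. Then $R_n(\mathcal F)\asymp n^{-1/2}$ if and only if almost every orbit is finite, which is always the case for $p\le3$. Otherwise the lower bounds of Theorem 2.3 hold.*

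## 3. Mixture models with nested supports

Let $p\ge4$ and $m=p-1$. Let $\alpha\in\,]1/2,1[$ be the positive root of

$$Q(w)=w^m+\cdots+w-1 .$$

Since $(w-1)Q(w)=w^p-2w+1$, we have $\alpha^p=2\alpha-1$. For all $k\ge1$, let $I_k=\,]0,\alpha^k[$ and $r_k(x)=\alpha^k-x$. In Sections 3.1 and 3.2 the supports are

$$I_j=\,]0,\alpha^j[,\qquad j=1,\ldots,p.\tag{3.1}$$

Denote

$$a_k=\alpha^k-\alpha^{k+1}=\alpha^{k+2}+\cdots+\alpha^{k+m},\qquad G_k=\,]\alpha^{k+m},a_k[,\qquad J_k=\,]a_k,\alpha^{k+1}[.$$

Up to four points, $I_k$ is the union of the consecutive intervals $I_{k+m}$, $G_k$, $J_k$, $r_kG_k$ and $r_kI_{k+m}$. The interval $G_k$ is nonempty because $m\ge3$, and the central interval $J_k$ has length $\alpha^{k+p}$.

We extend $h\in\mathcal H$ to a sequence $(h_k)_{k\ge1}$ by

$$h_{k+p}(x)=-h_k(x+a_k)\,1_{I_{k+p}}(x).\tag{3.2}$$

Each $h_k$ is symmetric on $I_k$. Up to sign and translation, it is the restriction of one of $h_1,\ldots,h_p$ to an interval. Write $\mu_k=\int h_k$ and $\eta=\|Ah\|_1$.

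### 3.1. Identifiability

**Lemma 3.1.** *For every $h\in\mathcal H$ and $k\ge2$,*

$$\int_0^{a_k}|h_k-h_{k+m}|\le\eta,\tag{3.3}$$

$$|\mu_k+\cdots+\mu_{k+m-1}-\mu_{k+m}|\le\eta.\tag{3.4}$$

*Proof.* For $v$ vanishing outside $I_k$, define the folded function

$$T_kv=v\,1_{I_{k+1}}-(v\circ r_k)\,1_{]0,a_k[}.$$

Then $\|T_kv\|_1\le\|v\|_1$, and $T_kv=v$ if $v$ vanishes outside $I_{k+1}$. By symmetry and (3.2),

$$T_kh_k=h_k1_{J_k}=-h_{k+p}\circ r_{k+1}.$$

As $h_{k+m}\circ r_k$ vanishes on $I_{k+1}$, we also have $T_k(h_{k+m}\circ r_k)=-h_{k+m}$. Let $g_1=Ah$ and $g_{k+1}=T_kg_k$, so that $\|g_k\|_1\le\eta$. These identities give, first for $k=2$ and then by induction,

$$g_k=h_k+\cdots+h_{k+m-1}-h_{k+m}\circ r_k,\qquad k\ge2 .$$

Integration yields (3.4). On $]\alpha^{k+1},\alpha^k[$ we have $g_k=h_k-h_{k+m}\circ r_k$, and reflecting by $r_k$ yields (3.3). ∎

**Proposition 3.2.** *The supports (3.1) satisfy A1 and A2.*

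*Proof.* Let $Ah=0$ and $\sigma_k=\alpha^{-k}|\{h_k\ne0\}|\le1$. By (3.2), (3.3) and symmetry,

$$\sigma_k=2\alpha^m\sigma_{k+m}+\alpha^p\sigma_{k+p},\qquad k\ge2.$$

Here $2\alpha^m+\alpha^p=1-2\alpha^{-k}|G_k|<1$, so $\sup_{k\ge2}\sigma_k=0$. Then $h_1=0$ as well, and A1 holds.

If A2 failed, almost every orbit would be a finite tree, by the proof of Proposition 2.4. A finite tree has mean degree less than two, so Remark 2 would give $\sum_j|I_j|<2|D|$. But $\sum_{j=1}^p\alpha^j=2\alpha=2|D|$. ∎

The first half of this proof is an analogue of the theorem of Dynnikov and Skripchenko [9] that almost every leaf of a self-similar system of thin type has one end.

### 3.2. Estimation of the proportions

Stability inequalities give linear estimators by duality, as in [7].

**Lemma 3.3.** *Let $\nu$ be a seminorm on a subspace $\mathcal H_\nu\subset\mathcal H$ which contains every $u=(\lambda_jf_j)_j$ of $\mathcal G(\mathcal F)$, with $\nu(u)\le C$. If*

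$$|\mu(h)|\le a\{\|Ah\|_1+n^{-1/2}\nu(h)\},\qquad h\in\mathcal H_\nu,$$

*then $R_n(\mathcal F)\le Can^{-1/2}$.*

*Proof.* On the subspace $\{(Ah,h)\}$ of $L_1(D)\times\mathcal H_\nu$, the form $\int h_j$ is dominated by the seminorm $(v,h)\mapsto a\|v\|_1+an^{-1/2}\nu(h)$. Extend it by the Hahn–Banach theorem. Its restriction to the first factor is given by a function $\psi_j$ such that

$$\|\psi_j\|_\infty\le a,\qquad\Big|\int h_j-\int\psi_jAh\Big|\le an^{-1/2}\nu(h).$$

The estimator $n^{-1}\sum_i\psi_j(X_i)$ has bias at most $Can^{-1/2}$ and variance at most $a^2/n$. ∎

Define $\kappa_p$ by letting $\alpha^{-\kappa_p}$ be the largest modulus of a root of $Q$. The product of the moduli is one and $\alpha<1$, so $\kappa_p>0$. A root with $|w|>1$ satisfies $|w|^m=|2-1/w|\le3$, while $\alpha<3^{-1/2}$ because $Q(3^{-1/2})>0$. For $p=4$, $Q$ is increasing on $\mathbb R$, so its other two roots are conjugate and have modulus $\alpha^{-1/2}$. Hence

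$$\kappa_4=\frac12,\qquad\kappa_p<\frac2{p-1}.\tag{3.5}$$

Let $\mathcal E_\ell(h_k)$ be the distance in $L_1(I_k)$ from $h_k$ to the polynomials of degree at most $\ell$.

**Lemma 3.4.** *For every $\ell\ge0$ there is $C$ such that, for all $h\in\mathcal H$ and $K\ge2$,*

$$|\mu(h)|\le C\alpha^{-\kappa_pK}\Big\{\eta+\sum_{k=K}^{K+m-1}\mathcal E_\ell(h_k)\Big\}.$$

*Proof.* Let $v_k=(\mu_k,\ldots,\mu_{k+m-1})^T$. By (3.4), $|v_k-Bv_{k+1}|\le\eta$ for $k\ge2$, where $B$ is the companion matrix of $Q$ with first row $(-1,\ldots,-1,1)$. A multiple root of $w^p-2w+1$ must equal $p/(2m)$, and $Q'>0$ on $]0,\infty[$. The roots of $Q$ are therefore simple and $\|B^k\|\le C\alpha^{-\kappa_pk}$. Summing a geometric series gives

$$|v_2|\le C\alpha^{-\kappa_pK}(\eta+|v_K|).$$

As $v_2=(\mu_2,\ldots,\mu_p)^T$ and $|\mu_1+\cdots+\mu_p|\le\eta$, the same bound holds for $|\mu(h)|$.

It remains to bound $v_K$. The pairs $(I_k,G_k)$ are all similar, so polynomials of degree at most $\ell$ satisfy $\|P\|_{L_1(I_k)}\le C\|P\|_{L_1(G_k)}$ with $C$ independent of $k$. Since $h_{k+m}$ vanishes on $G_k$, (3.3) gives $\|h_k\|_{L_1(G_k)}\le\eta$. With $P$ a best approximation of $h_k$,

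$$|\mu_k|\le\mathcal E_\ell(h_k)+C\|P\|_{L_1(G_k)}\le(1+C)\,\mathcal E_\ell(h_k)+C\eta.\qquad∎$$

**Theorem 3.5.** *For the identifiable supports (3.1), with $p\ge4$ and $s\ge0$,*

$$c\,n^{-\frac12+\frac1{2(p-2)(s+1)}}\le R_n(\mathcal F_s)\le C\,n^{-\frac12+\frac{\kappa_p}{2(s+1)}}.$$

*For $p=4$ the exponents agree, and $R_n(\mathcal F_s)\asymp n^{-(2s+1)/(4s+4)}$. If $s\ge2$, the same results hold for $\mathcal F_s\cap\mathcal F_c$.*

*Proof.* The lower bound follows from Proposition 3.2 and Theorem 2.3. For the upper bound let $\nu(h)=\|h\|_{(s)}$, the norm of $h_j$ being taken on $I_j$. By (3.2) and Taylor's formula, $\mathcal E_\ell(h_k)\le C\alpha^{k(s+1)}\nu(h)$ for $\ell=\lfloor s\rfloor$. Take the smallest $K\ge2$ with $\alpha^{K(s+1)}\le n^{-1/2}$. By Lemma 3.4, Lemma 3.3 applies with $a=C\alpha^{-\kappa_pK}\le Cn^{\kappa_p/(2s+2)}$. ∎

For four concave components of smoothness two, the rate is thus $n^{-5/12}$. For $p\ge5$, (3.5) shows that the coefficient $1/(p-2)$ in (2.3) cannot be raised to $2/(p-1)$. We do not know its best value.

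Under concavity alone, the rate also depends on the number of copies of $h_K$ which (3.2) and (3.3) place inside $h_1,\ldots,h_4$, because these copies share a bounded total curvature. For $p=4$, let $\rho=1.3953\ldots$ be the positive root of $\rho^4=2\rho+1$ and

$$\Delta=\frac{2\log\rho}{\log(1/\alpha)}=1.0933\ldots$$

This number is the Hausdorff dimension of the boundary of the Rauzy fractal [13], a fact which the proof does not use.

**Theorem 3.6.** *For the identifiable supports (3.1) with $p=4$,*

$$R_n(\mathcal F_c)\asymp n^{-\frac{3+\Delta}{8+2\Delta}}.$$

*Proof.* Let $K\ge5$ be the smallest integer with $(\alpha^2/\rho)^K\le n^{-1/2}$. Since $\alpha^2/\rho=\alpha^{2+\Delta/2}$, we have $\alpha^{-K/2}\asymp n^{1/(8+2\Delta)}$. It is thus enough to show that $R_n(\mathcal F_c)\asymp n^{-1/2}\alpha^{-K/2}$.

For a real sequence $x=(x_k)$, put $W_k(x)=x_k+\rho x_{k+1}+\rho^2x_{k+2}+\rho^{-1}x_{k+3}$. The equation of $\rho$ gives

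$$W_k(x)-\rho W_{k+1}(x)=x_k-2x_{k+3}-x_{k+4}.\tag{3.6}$$

*Upper bound.* For an open interval $J$, let $\tau(v,J)\in[0,\infty]$ be the total variation on $J$ of the distributional derivative $v''$. Let

$$\nu(h)=\sum_{j=1}^4\tau(h_j,J_j)=\sum_{k=5}^8\tau(h_k,I_k),$$

and let $\mathcal H_\nu$ be the subspace where it is finite. A concave density on $I_j$ is at most $2/|I_j|$, so its slopes on $J_j$ are at most $2/(a_j|I_j|)$ in absolute value. Hence $\nu(u)\le C$ on $\mathcal G(\mathcal F_c)$.

For $h\in\mathcal H_\nu$ define

$$\Phi_k=\inf_v\{\|h_k-v\|_{L_1(I_k)}+\alpha^{2K}\tau(v,I_k)\}.$$

Let $k\ge2$ and restrict $v$ to the disjoint intervals $I_{k+3}$, $J_k$ and $r_kI_{k+3}$. On the middle one, $h_k$ is a translate of $-h_{k+4}$. On each of the other two, by (3.3) and symmetry, it is within $\eta$ in $L_1$ of a copy of $h_{k+3}$. Therefore

$$\Phi_k\ge2(\Phi_{k+3}-\eta)+\Phi_{k+4}.$$

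So (3.6) is nonnegative for $x_k=\Phi_k-\eta$, and $W_K(x)\le\rho^{5-K}W_5(x)$. The choice $v=h_k$ gives $\Phi_k\le\alpha^{2K}\nu(h)$ for $5\le k\le8$. It follows that

$$\sum_{k=K}^{K+3}\Phi_k\le C\{\eta+(\alpha^2/\rho)^K\nu(h)\}\le C\{\eta+n^{-1/2}\nu(h)\}.$$

Every $v$ is within $|I_k|^2\tau(v,I_k)$ of an affine function in $L_1(I_k)$. Hence $\mathcal E_1(h_k)\le\Phi_k$ for $k\ge K$. By Lemma 3.4, Lemma 3.3 applies with $a=C\alpha^{-K/2}$.

*Lower bound.* Take $h$ from Lemma 2.2 with $V=V_0\lceil\alpha^{-K}\rceil$, so that $\eta\le1$ and $|\mu(h)|\ge c\alpha^{-K/2}$. By (3.2), (3.3) and symmetry,

$$\|h_k\|_1\le2(\|h_{k+3}\|_1+\eta)+\|h_{k+4}\|_1,\qquad k\ge2.$$

So (3.6) is nonpositive for $x_k=\|h_k\|_1+\eta$. For $k\ge K$ we have $x_k\le4V\alpha^k+1\le C$, whence $W_2(x)\le\rho^{K-2}W_K(x)\le C\rho^K$. As $h_1=Ah-h_2-h_3-h_4$, this gives $\|h\|_1\le C\rho^K$. By (2.2),

$$\|h^*\|_{\mathcal F_c}\le C\alpha^{-2K}\rho^K\le Cn^{1/2}.$$

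Lemma 2.1 with $q=cn^{-1/2}h^*$ yields $R_n(\mathcal F_c)\ge cn^{-1/2}\alpha^{-K/2}$. ∎

### 3.3. Arbitrarily slow rates

We now let the four lengths vary. The set $\mathcal R$ in the next proof lies in the Rauzy gasket, and the maps $M_i$ are those which generate this gasket [8].

**Theorem 3.7.** *Let $\mathcal F$ be $\mathcal F_s$ or $\mathcal F_c$, and let $(t_n)$ be a positive sequence tending to zero. There are positive $l_1,l_2,l_3$ with sum one such that the supports $]0,l_1[$, $]0,l_2[$, $]0,l_3[$, $]0,1[$ satisfy A1 and*

$$\limsup_{n\to\infty}R_n(\mathcal F)/t_n=\infty .$$

*Proof.* For $l\in\,]0,\infty[^3$, put $l_4=l_1+l_2+l_3$ and consider the supports $]0,l_j[$, $1\le j\le4$. Let $\mathcal H(l)$ be the corresponding space and $\mathcal N(l)$ the kernel of $A$. Call $l$ *regular* if $\mathcal N(l)=\{0\}$. Call it *singular* if $\mathcal N(l)$ contains some $h\in\mathcal H^\infty$ with $\mu(h)\ne0$. Both properties are invariant under scaling. Let $M_i$, $1\le i\le3$, be the linear map which replaces $l_i$ by $l_4$.

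*Step 1: the maps $M_i$ preserve both properties.* By symmetry take $i=1$. The lengths for $M_1l$ are $l_4$, $l_2$, $l_3$ and $2l_4-l_1$. With $r(x)=l_4-x$, set

$$\widetilde h=(h_4+h_1+h_1\circ r,\ h_2,\ h_3,\ -h_1\circ r).$$

This is a one-to-one map from $\mathcal H(l)$ into $\mathcal H(M_1l)$, with $A\widetilde h=Ah$. Its image consists of the elements whose last component vanishes to the right of $l_4$. This image contains $\mathcal N(M_1l)$, because no other support extends beyond $l_4$. So the two kernels are isomorphic. The map also preserves smoothness with compact support, and $\mu(\widetilde h)=(\mu_4+2\mu_1,\mu_2,\mu_3,-\mu_1)$ vanishes only if $\mu(h)$ does.

*Step 2: a set in which both properties are dense.* With $\alpha+\alpha^2+\alpha^3=1$, the point $l^{\rm r}=(\alpha,\alpha^2,\alpha^3)$ is regular by Proposition 3.2. The point $l^{\rm s}=(1,1,2)$ is singular, since two of its supports coincide. Let $\Sigma=\{l\in\,]0,\infty[^3:l_4=1\}$. Let $\mathcal R^{\rm r}$ and $\mathcal R^{\rm s}$ be the sets of images of $l^{\rm r}$ and $l^{\rm s}$ under all finite products of the $M_i$, normalized to lie in $\Sigma$.

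The direction of $M_2^Nl^{\rm r}$ tends to $(0,1,0)$, so that of $M_3M_1M_2^Nl^{\rm r}$ tends to $l^{\rm s}$. The matrix $M_1M_2M_3$ has positive entries and maps $l^{\rm r}$ to $\alpha^{-3}l^{\rm r}$. By the Perron–Frobenius theorem, the direction of $(M_1M_2M_3)^Nl^{\rm s}$ tends to $l^{\rm r}$. Applying finite products to these two limits shows that $\mathcal R^{\rm r}$ and $\mathcal R^{\rm s}$ have the same closure $\mathcal R$ in $\Sigma$. The space $\mathcal R$ is locally compact, and both regular and singular points are dense in it.

*Step 3: the regular points form a $G_\delta$ set.* Let $(\varphi_i)$ be a dense sequence in $L_2(0,1)^4$. For each $i$, consider the set of $l\in\Sigma$ for which some $h\in\mathcal N(l)$ has $\|h\|_2\le1$ and $\langle h,\varphi_i\rangle\ge1$. This set is closed by weak compactness, since the conditions of support, symmetry and zero sum pass to weak limits when the lengths converge. The union of these sets is the set of points which are not regular.

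*Step 4: the risk near a singular point.* Let $O_N$ be the interior in $\Sigma$ of the set of $l$ such that $R_n(\mathcal F)>Nt_n$ for some $n\ge N$. Let $l^0\in\Sigma$ be singular, with function $h$. For $l$ close to $l^0$, put

$$q_j(x)=c_0\,h_j\big(x-(l_j-l_j^0)/2\big).$$

For a small fixed $c_0>0$, the function $q$ belongs to $\mathcal H^\infty$ for the supports of $l$, and

$$\|q\|_{\mathcal F}\le1,\qquad\int Aq=0,\qquad\mu(q)=c_0\mu(h),\qquad\|Aq\|_\infty\le C|l-l^0|.$$

By Lemma 2.1 there is $c_1>0$, independent of $n$, such that for each $n$ the inequality $R_n(\mathcal F)\ge c_1$ holds on some neighbourhood of $l^0$. Choosing $n\ge N$ with $Nt_n<c_1$ shows that $l^0\in O_N$.

Each $O_N\cap\mathcal R$ is thus open and dense in $\mathcal R$. By Steps 2 and 3 and Baire's theorem, some regular point belongs to all the $O_N$. ∎
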